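# Minty's lemma on dense sets and hemicontinuous perturbations of maximal monotone operators, with applications to minimum-norm solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone hemicontinuous operators $A$ that are defined only on a closed convex subset $C$ of a real Banach space. The set may have empty interior, and $A$ may be unbounded on compact sets. We prove that Minty's lemma remains true when its test points are restricted to an arbitrary dense subset of $C$. In reflexive spaces we deduce two results that need no boundedness or interiority assumption. First, $A+B$ is maximal monotone for every maximal monotone operator $B$ whose domain lies in $C$. Second, weak limits of inner Galerkin approximations solve the variational inequality, and the approximations converge in norm if $A$ is strongly monotone. Counterexamples show that the lemma and the sum theorem need both hemicontinuity and closedness. Finally, we give applications to minimum-norm solutions in Hilbert spaces, including an explicit method with prescribed evaluation points when $C$ is separable.

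**MSC:** Primary 47H05; 47J20; secondary 47H14; 47J25

**Keywords:** Minty's lemma; hemicontinuous monotone operator; sum theorem; Galerkin approximation; minimum-norm solution

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. An operator $A:C\to X^*$ is *monotone* when $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *strongly monotone* when the left side is at least $\eta\|x-y\|^2$ for a fixed $\eta>0$. We call $A$ *hemicontinuous* when

$$t\mapsto\langle A(x+t(y-x)),\,y-x\rangle\quad\text{is continuous on }[0,1]\text{ for all }x,y\in C. \tag{1.1}$$

This holds in particular if $A$ is weak* continuous along segments. We write $\mathrm{VI}(C,A)$ for the set of $u\in C$ that satisfy the variational inequality

$$\langle Au,y-u\rangle\ge0\quad\text{for all }y\in C. \tag{1.2}$$

Equivalently, $0\in Au+N_C(u)$, where $N_C$ is the normal cone operator.

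The existence theory is due to Minty [1], Browder [2], Hartman and Stampacchia [3] and Rockafellar [4].

**Theorem 1.1** (see [2–4]) *Let $X$ be reflexive and let $A:C\to X^*$ be monotone and hemicontinuous. Then $A+N_C$ is maximal monotone. Problem (1.2) has a solution if $C$ is bounded, and exactly one solution if $A$ is strongly monotone.*

This theorem puts no bound on $A$, and none follows from its hypotheses. The operator can be unbounded on a compact set (Example 3.1). The usual results on approximating or perturbing (1.2) assume more.

In a Hilbert space, Zhou, Zhou and Wang [5] considered the implicit and explicit schemes

$$y_n=P_C[(1-\alpha_n)y_n-\beta_nAy_n],\qquad x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n], \tag{1.3}$$

which belong to the iterative regularization approach of Bruck [6]. Their aim was to find the minimum-norm solution for a general hemicontinuous monotone operator. Their theorem on the implicit scheme has this generality. Their theorem on the explicit scheme assumes that $\{Ax_n\}$ and $\{Ay_n\}$ are bounded. Likewise, the operators are bounded on bounded sets in Mosco's theory of approximation of $C$ [7] and in the work of Alber, Kartsatos and Litsyn [8].

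The situation is similar when $N_C$ is replaced by a maximal monotone operator $B$ with $\operatorname{dom}B\subset C$. If $B$ is a subdifferential, the maximality of $A+B$ follows from the theory of mixed variational inequalities (see [9]). For general $B$, the standard theorems rest on one of the following:

- an interior point condition [4], or closedness of the subspace in the weaker condition of Attouch, Riahi and Théra [10];
- boundedness of $A$ on bounded sets (Browder [11]; see also [12, Chapter 32]);
- a growth condition on $A$ relative to $B$ (Brezis, Crandall and Pazy [13]);
- in Hilbert spaces, norm continuity of $A$ (Kobayashi [14]).

Behind both problems lies Minty's lemma, which says that (1.2) is equivalent to

$$\langle Av,v-u\rangle\ge0\quad\text{for all }v\in C. \tag{1.4}$$

An approximation argument typically yields (1.4) only for a dense set of points $v$. This suffices when $A$ is locally bounded. It also suffices when $C$ has interior points; see Borwein and Yao [15] for the reconstruction of a monotone operator from a dense set in that case. For sets without interior, Luc [16] and László and Viorel [17] work with subsets that are also dense along suitable segments.

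**Questions** Let $A:C\to X^*$ be monotone and hemicontinuous, with no further assumption.

1. Is it enough to test (1.4) on an arbitrary dense subset of $C$?
2. If $X$ is reflexive, is $A+B$ maximal monotone for every maximal monotone $B$ with $\operatorname{dom}B\subset C$?
3. Can the solutions of (1.2), and in particular the one of minimum norm, be approximated from a discretization of $C$ fixed in advance?

We answer Questions 1 and 2 affirmatively in Theorems 3.2 and 3.3. To our knowledge both results are new, even in Hilbert spaces. For Question 3 we treat inner Galerkin approximations in reflexive spaces (Theorem 3.4), and an explicit variant of (1.3) on separable subsets of Hilbert spaces (Theorem 4.2).

Applying Baire's theorem to $C$ does not settle Question 1. It controls $A$, modulo normal vectors, on a dense open set, but the points that violate (1.4) might all lie outside that set. Without hemicontinuity they can indeed form a nonempty nowhere dense set (Example 3.2). We apply Baire's theorem to the closure of the set of violating points, and then use connectedness of segments to show that this set has interior points in $C$.

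## 2 Preliminaries

In this section $A:C\to X^*$ is monotone and hemicontinuous. For subsets of $C$, the words *open* and *dense* always refer to the relative norm topology of $C$. Set-valued operators are identified with their graphs, and $t_+=\max\{t,0\}$.

**Lemma 2.1** (see [1, 2]) *For $v\in C$ and $a\in X^*$, the following are equivalent:*

(i) $\langle Ay-a,y-v\rangle\ge0$ *for all* $y\in C$;

(ii) $\langle Av-a,y-v\rangle\ge0$ *for all* $y\in C$.

Let $Mv$ be the set of all such $a$. Thus $Mv=Av+N_C(v)$ is convex, weak* closed, and contains $Av$. By (ii),

$$\langle Av,v-y\rangle\le\langle a,v-y\rangle\qquad(v,y\in C,\ a\in Mv). \tag{2.1}$$

For $r\ge0$ put

$$M_rv=\{a\in Mv:\|a\|\le r\},\qquad L_r=\{v\in C:M_rv\ne\emptyset\}.$$

Then $C=\bigcup_{r\in\mathbb N}L_r$. The use of bounded parts of a monotone operator on a set without interior follows Verona and Verona [18].

**Lemma 2.2** *If $v_n\to v$ in $C$ and $a_n\in M_rv_n$, then $\{a_n\}$ has a weak\* cluster point, and every such point lies in $M_rv$. In particular, $L_r$ is closed.*

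*Proof* A cluster point $a$ exists by the Banach–Alaoglu theorem, and $\|a\|\le r$. For $y\in C$, Lemma 2.1(i) gives

$$\langle Ay-a_n,y-v\rangle\ge-(\|Ay\|+r)\|v_n-v\|.$$

Hence $\langle Ay-a,y-v\rangle\ge0$. □

**Lemma 2.3** *Fix $u\in C$ and $0<\theta<1$. For $v\in C$ put $h(v)=\langle Av,v-u\rangle$ and $R_\theta v=u+\theta(v-u)$.*

(a) *If $z\in C$ and $a\in M(R_\theta z)$, then $\langle a,R_\theta z-u\rangle\le\theta h(z)$. In particular, $h(R_\theta z)\le\theta h(z)$.*

(b) *For $x,d\in C$, the restriction of $h$ to the segment $[R_\theta x,R_\theta d]$ is upper semicontinuous.*

*Proof* After a translation we may assume that $u=0$.

(a) Lemma 2.1(i) with $y=z$ gives $(1-\theta)\langle Az-a,z\rangle\ge0$, which is the assertion.

(b) Fix $w\in[x,d]$ and an endpoint $e\in\{x,d\}$. Put $v_\varepsilon=\theta((1-\varepsilon)w+\varepsilon e)$. It suffices to show that $\limsup_{\varepsilon\downarrow0}h(v_\varepsilon)\le h(\theta w)$. For $\theta<\rho\le1$, monotonicity gives

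$$\begin{aligned}
\frac{\rho-\theta}{\theta}\,h(v_\varepsilon)
&=(1-\varepsilon)\langle Av_\varepsilon,\rho w-v_\varepsilon\rangle+\varepsilon\langle Av_\varepsilon,\rho e-v_\varepsilon\rangle\\
&\le(1-\varepsilon)\langle A(\rho w),\rho w-v_\varepsilon\rangle+\varepsilon\langle A(\rho e),\rho e-v_\varepsilon\rangle.
\end{aligned}$$

As $\varepsilon\downarrow0$, the right side tends to $(\rho-\theta)\langle A(\rho w),w\rangle$. Therefore

$$\limsup_{\varepsilon\downarrow0}h(v_\varepsilon)\le\theta\langle A(\rho w),w\rangle.$$

Now let $\rho\downarrow\theta$ and use (1.1). □

**Lemma 2.4** (see [4, 12, 19]) *A reflexive space $X$ has an equivalent norm for which $X$ and $X^*$ are locally uniformly convex. For such a norm the following hold.*

(a) *The function $\frac12\|\cdot\|^2$ is differentiable, and its derivative $J:X\to X^*$ is continuous and monotone.*

(b) *A monotone operator $B\subset X\times X^*$ is maximal monotone if and only if $B+J$ is surjective.*

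(c) *If $a_n\rightharpoonup a$ in $X^*$ and $\|a_n\|\to\|a\|$, then $a_n\to a$.*

We also use a standard identity. If $(y_i,b_i)$ are finitely many points of a monotone graph, $t_i\ge0$, $\sum_it_i=1$ and $\bar y=\sum_it_iy_i$, then

$$\sum_it_i\langle b_i,y_i-\bar y\rangle=\frac12\sum_{i,j}t_it_j\langle b_i-b_j,y_i-y_j\rangle\ge0. \tag{2.2}$$

## 3 Main results

We begin with the local statement on which the other results depend.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $A:C\to X^*$ be monotone and hemicontinuous. Let $u\in C$ and $c\in\mathbb R$. Suppose that an open subset $W$ of $C$ contains a point $z$ with $\langle Az,z-u\rangle<c$. Then there are a nonempty open set $V\subset W$ and a number $r$ such that $V\subset L_r$ and*

$$\langle Av,v-u\rangle\le\langle a,v-u\rangle<c\qquad\text{for all }v\in V,\ a\in M_rv. \tag{3.1}$$

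*Proof* Let $h$ and $R_\theta$ be as in Lemma 2.3. Put

$$E=\{v\in C:h(v)<c\},\qquad F=\overline E.$$

*Step 1. A bound on a portion of $F$.* The set $F\cap W$ is a nonempty open subset of the complete metric space $F$. It is covered by the closed sets $L_r$, $r\in\mathbb N$. By Baire's theorem there are $r$ and an open set $U\subset W$ with

$$\emptyset\ne F\cap U\subset L_r. \tag{3.2}$$

Since $U$ is open and meets $\overline E$, it contains a point $z_0\in E$. Choose $\theta_0<1$ so close to $1$ that $x=R_{\theta_0}z_0$ lies in $U$ and $\theta_0h(z_0)<c$. By Lemma 2.3(a),

$$\langle a,x-u\rangle<c\quad\text{for every }a\in Mx. \tag{3.3}$$

In particular, $x\in E$.

*Step 2. The set $E$ is closed near $x$.* There is $\delta>0$ such that the convex open set $V=\{v\in C:\|v-x\|<\delta\}$ lies in $U$ and

$$\langle a,v-u\rangle<c\quad\text{whenever }v\in V\text{ and }a\in M_rv. \tag{3.4}$$

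Otherwise there would be $v_n\to x$ and $a_n\in M_rv_n$ with $\langle a_n,v_n-u\rangle\ge c$. By Lemma 2.2, a weak* cluster point of $\{a_n\}$ would contradict (3.3).

If $v\in F\cap V$, then (3.2) provides some $a\in M_rv$. By (2.1) and (3.4), $h(v)\le\langle a,v-u\rangle<c$. Hence

$$F\cap V=E\cap V. \tag{3.5}$$

*Step 3. The set $E$ contains $V$.* Let $d\in V$. For all $\theta<1$ close enough to $1$, the segment $I_\theta=[R_\theta x,R_\theta d]$ lies in $V$, and $h(R_\theta x)\le\theta h(x)<c$. Thus $E\cap I_\theta$ is nonempty. It is closed in $I_\theta$ by (3.5), and open in $I_\theta$ by Lemma 2.3(b). Since $I_\theta$ is connected, $R_\theta d\in E$. Letting $\theta\uparrow1$ gives $d\in F$, and then $d\in E$ by (3.5).

It follows that $V\subset F\cap U\subset L_r$. Finally, (2.1) and (3.4) give (3.1). □

**Theorem 3.2** (Minty's lemma on dense sets) *Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $A:C\to X^*$ be monotone and hemicontinuous, and let $D$ be any dense subset of $C$. Then*

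$$\mathrm{VI}(C,A)=\{u\in C:\langle Av,v-u\rangle\ge0\text{ for all }v\in D\}. \tag{3.6}$$

*Proof* The inclusion $\subset$ follows from monotonicity. Suppose that $u\in C\setminus\mathrm{VI}(C,A)$. By Lemma 2.1 there is $z\in C$ with $\langle Az,z-u\rangle<0$. Theorem 3.1, with $c=0$ and $W=C$, gives a nonempty open set on which $\langle Av,v-u\rangle<0$. This set meets $D$. □

**Remark 3.1** Applying (3.6) to $A-a$ for each $a\in X^*$ shows that the restriction of $A$ to $D$ determines $A+N_C$. Consequently, if two monotone hemicontinuous operators $A,A'$ on $C$ agree on a dense set, then $\langle Au-A'u,y-u\rangle=0$ for all $u,y\in C$. They are equal if $C-C$ spans a dense subspace.

We turn to Question 2. The idea is to apply Theorem 3.2 to an epigraph in $X\times\mathbb R$ built from $B$. We have no control over the interior of this epigraph, so the generality of Theorem 3.2 is needed.

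**Theorem 3.3** (Sum theorem) *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $A:C\to X^*$ be monotone and hemicontinuous. For a monotone operator $B\subset C\times X^*$, the following are equivalent:*

(i) *$B$ is maximal monotone in $X\times X^*$;*

(ii) *$B$ has no proper monotone extension in $C\times X^*$;*

(iii) *$A+B$ is maximal monotone in $X\times X^*$.*

*Proof* Clearly (i) implies (ii). Also (iii) implies (ii), because a proper monotone extension $B'\subset C\times X^*$ of $B$ gives the proper monotone extension $A+B'$ of $A+B$. We prove that (ii) implies (iii). The classical case $A=0$ of this implication shows that (ii) implies (i).

Assume (ii), so that $B\ne\emptyset$. Renorm $X$ as in Lemma 2.4, fix $w\in X^*$, and put

$$G=A+J-w.$$

This operator is monotone and hemicontinuous on $C$. By Lemma 2.4(b), it suffices to find $x$ with $-Gx\in Bx$.

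*Step 1. A convexified Minty inequality.* This step is a finite intersection argument in the manner of Debrunner and Flor [20]. Let $C_0\subset C$ be the closed convex hull of $\operatorname{dom}B$. Let $\mathcal P$ be the convex set of finitely supported probability measures on the graph of $B$. For $\mu\in\mathcal P$ and $x\in X$ define

$$v_\mu=\int y\,d\mu(y,b),\qquad s_\mu(x)=\int\langle b,y-x\rangle\,d\mu(y,b),$$

$$\Phi_\mu(x)=\langle Av_\mu-w,v_\mu-x\rangle+\tfrac12\|v_\mu\|^2-\tfrac12\|x\|^2+s_\mu(x).$$

The function $\Phi_\mu$ is continuous and concave, and it tends to $-\infty$ as $\|x\|\to\infty$. Hence $Q_\mu=\{x\in C_0:\Phi_\mu(x)\ge0\}$ is weakly compact.

Take $\mu_1,\dots,\mu_m\in\mathcal P$ and weights $\lambda_j\ge0$ with sum $1$. Put $\mu=\sum_j\lambda_j\mu_j$, so that $v_\mu=\sum_j\lambda_jv_{\mu_j}$. Then

$$\sum_j\lambda_j\Phi_{\mu_j}(v_\mu)=\sum_j\lambda_j\langle Av_{\mu_j}-w,v_{\mu_j}-v_\mu\rangle+\frac12\Big(\sum_j\lambda_j\|v_{\mu_j}\|^2-\|v_\mu\|^2\Big)+s_\mu(v_\mu).$$

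The first and third terms are nonnegative by (2.2), and the second by convexity.

Apply the minimax theorem [21] to $(\lambda,x)\mapsto\sum_j\lambda_j\Phi_{\mu_j}(x)$, with $\lambda$ in the unit simplex and $x$ in the convex hull of $v_{\mu_1},\dots,v_{\mu_m}$. It gives a point of $Q_{\mu_1}\cap\dots\cap Q_{\mu_m}$. By weak compactness, some $x\in C_0$ lies in every $Q_\mu$. We fix this $x$. Since $\frac12\|v\|^2-\frac12\|x\|^2\le\langle Jv,v-x\rangle$, we obtain

$$\langle Gv_\mu,v_\mu-x\rangle+s_\mu(x)\ge0\qquad(\mu\in\mathcal P). \tag{3.7}$$

*Step 2. An epigraph whose closure contains $(x,0)$.* The set

$$\Gamma=\{(v_\mu,s):\mu\in\mathcal P,\ s\ge s_\mu(x)\}$$

is convex. Let $K\subset C\times\mathbb R$ be its closure. We claim that $(x,0)\in K$.

If not, separation gives $p\in X^*$ and $\lambda\in\mathbb R$ with

$$\langle p,v-x\rangle+\lambda s\ge1\quad\text{for all }(v,s)\in K.$$

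Letting $s\to+\infty$ shows that $\lambda\ge0$. If $\lambda=0$, then $\langle p,v-x\rangle\ge1$ for all $v\in C_0$, which fails at $v=x$. If $\lambda>0$, then point masses in $\mathcal P$ give

$$\langle b+p/\lambda,y-x\rangle\ge1/\lambda\quad\text{for all }(y,b)\in B.$$

By (ii), $(x,-p/\lambda)\in B$. Substituting this pair gives $0\ge1/\lambda$, a contradiction. The claim follows.

*Step 3. Application of Theorem 3.2.* Define $\widehat G:K\to X^*\times\mathbb R$ by $\widehat G(v,s)=(Gv,1)$. This operator is monotone and hemicontinuous on the closed convex set $K$. By (3.7),

$$\big\langle\widehat G(v,s),(v,s)-(x,0)\big\rangle\ge0\quad\text{for all }(v,s)\in\Gamma.$$

Since $\Gamma$ is dense in $K$, Theorem 3.2 shows that $(x,0)\in\mathrm{VI}(K,\widehat G)$. Testing with the points $(y,\langle b,y-x\rangle)\in\Gamma$ gives

$$\langle b+Gx,y-x\rangle\ge0\quad\text{for all }(y,b)\in B.$$

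By (ii), $-Gx\in Bx$. □

**Remark 3.2** In a reflexive space, the closure of the domain of a maximal monotone operator is convex [22]. Theorem 3.3 therefore contains the following statement: *if $B$ is maximal monotone and $A$ is monotone and hemicontinuous on $\overline{\operatorname{dom}B}$, then $A+B$ is maximal monotone.*

The next theorem removes the boundedness assumption from the convergence results of [7] in the case of a fixed operator and inner approximations. The approximating sets need not be nested.

**Theorem 3.4** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $A:C\to X^*$ be monotone and hemicontinuous. Let $C_n\subset C$ be nonempty closed convex sets with $\operatorname{dist}(v,C_n)\to0$ for every $v\in C$, and let $x_n\in\mathrm{VI}(C_n,A)$.*

(a) *Every weak limit of a subsequence of $\{x_n\}$ belongs to $\mathrm{VI}(C,A)$.*

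(b) *If $A$ is strongly monotone, then $\{x_n\}$ converges in norm to the solution of (1.2).*

*Proof* Renorm $X$ as in Lemma 2.4. Each set $Mv$ has a unique element $M^0v$ of least norm. The finite function $m(v)=\|M^0v\|$ is lower semicontinuous, because $\{m\le r\}=L_r$. By Baire's theorem its points of continuity are dense in $C$.

Suppose that $u,c,W$ satisfy the hypothesis of Theorem 3.1, and let $V,r$ be given by that theorem. Choose a point $v\in V$ at which $m$ is continuous, and put $a=M^0v$. Then $a\in M_rv$, so

$$v\in W,\qquad\langle a,v-u\rangle<c. \tag{3.8}$$

Choose $v_n\in C_n$ with $v_n\to v$, and put $a_n=M^0v_n$. Then $\|a_n\|\to\|a\|$. By Lemma 2.2, every weak cluster point of $\{a_n\}$ lies in $Mv$. Its norm is at most $\|a\|$, so it equals $a$. Lemma 2.4(c) now gives $a_n\to a$ in norm.

Let $\eta=0$ in case (a), and let $\eta$ be the modulus of strong monotonicity in case (b). Using $x_n\in\mathrm{VI}(C_n,A)$ and then (2.1), we get

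$$\eta\|v_n-x_n\|^2\le\langle Av_n-Ax_n,v_n-x_n\rangle\le\langle Av_n,v_n-x_n\rangle\le\langle a_n,v_n-x_n\rangle. \tag{3.9}$$

(a) Let a subsequence converge weakly to $u$. Then $u\in C$. If $u\notin\mathrm{VI}(C,A)$, Lemma 2.1 allows the choice $c=0$, $W=C$. Passing to the limit in (3.9) along the subsequence gives $\langle a,v-u\rangle\ge0$, contrary to (3.8).

(b) Let $u$ be the solution and let $\varepsilon>0$. Take $c=\eta\varepsilon^2$ and $W=\{v\in C:\|v-u\|<\varepsilon\}$. The hypothesis of Theorem 3.1 holds with $z=u$. By (3.9), $\|v_n-x_n\|\le\|a_n\|/\eta$, so $\{x_n\}$ is bounded. By (a), $x_n\rightharpoonup u$. Now (3.8) and (3.9) give $\limsup_n\|v-x_n\|\le\varepsilon$. Hence $\limsup_n\|x_n-u\|\le2\varepsilon$. □

The remaining part of this section examines the hypotheses. We write $\{e_k\}$ for the standard basis of $\ell^2$, and put

$$\Delta=\Big\{x\in\ell^2:x_k\ge0\text{ for all }k,\ \sum_kkx_k\le1\Big\}.$$

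This set is compact and convex. The finitely supported points with $\sum_kkx_k=1$ form a dense subset $\Delta_0$. Indeed, one can truncate $x\in\Delta$ and add $te_n/n$, with a suitable $t\in[0,1]$ and $n$ large.

**Example 3.1** (An unbounded operator covered by the theorems) Define $A:\Delta\to\ell^2$ by $(Ax)_k=k(2kx_k-1)_+$. At most one coordinate of $Ax$ is nonzero, and at most two coordinates are involved along any segment. Thus $A$ is monotone and hemicontinuous.

The points $v_k=\frac3{4k}e_k$ tend to $0$. Both $e_k$ and $-e_k$ are feasible directions at $v_k$, so every element of $Mv_k$ has $k$th coordinate $k/2$. Hence $A$ is unbounded near $0$, even modulo normal vectors. Moreover, $\langle Av_k,v_k\rangle=3/8$, so the function in (1.4) need not be upper semicontinuous in $v$.

**Example 3.2** (Theorem 3.2 needs hemicontinuity) Put

$$a_n=\Big(1+\frac1n\Big)\sum_{k\le n}ke_k,\qquad f(x)=\sup_n(\langle a_n,x\rangle-1)_+\quad(x\in\Delta).$$

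Since $\lim_n\langle a_n,x\rangle\le1$, the supremum is attained whenever $f(x)>0$. In that case let $Ax=a_n-e_1$ for a maximizing $n$. If $f(x)=0$, let $Ax=-e_1$. Then $Ax+e_1$ is a subgradient of $f$ on $\Delta$ at $x$, so $A$ is monotone.

The set $D=\{f>0\}$ is open, and it is dense because it contains $\Delta_0$. For $v\in D$ we have $\langle Av,v\rangle>1-v_1\ge0$. However, $\langle Av,v\rangle=-1/2$ at $v=e_1/2$, and $\langle A0,e_1\rangle=-1$. So $u=0$ passes the test on a dense open set but satisfies neither (1.2) nor (1.4).

**Example 3.3** (Theorem 3.3 fails for set-valued perturbations) In $\mathbb R\times\ell^2$ let $C=\mathbb R\times\ell^2_+$. For $(t,y)\in C$ put

$$\ell_n(t,y)=\Big(1+\frac2n\Big)t-\frac1{n^2}-\sum_{k\le n}y_k,\qquad f=\sup_n(\ell_n)_+,\qquad g(t,y)=-t+\sum_ky_k.$$

Set $f=g=+\infty$ outside $C$. Both functions are proper, convex and lower semicontinuous, so $\partial f$ and $\partial g$ are maximal monotone.

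If $f(t,y)=0$, then $0\in\partial f(t,y)$. If $(t,y)\in C$ and $f(t,y)>0$, then $t>0$. In that case $\ell_n(t,y)$ exceeds its limit $-g(t,y)$ for large $n$, so the supremum is attained and $\partial f(t,y)\neq\emptyset$. Also $g$ has a subgradient at every point of $C$ with $y$ finitely supported. Therefore

$$\operatorname{dom}\partial f=C=\overline{\operatorname{dom}\partial g}.$$

Since $f\ge-g$ on $C$ and $f(0)=g(0)=0$, we have $0\in\partial(f+g)(0)$. If $\partial f+\partial g$ were maximal monotone, it would equal $\partial(f+g)$. Every element of $\partial g(0)$ has first coordinate $-1$, so some $(1,a)$ would lie in $\partial f(0)$.

For $t=1/(3k^2)$ we have $\ell_n(t,3te_k)\le0$, both for $n<k$ and for $n\ge k$. Hence $0=f(t,3te_k)\ge t+3ta_k$. This gives $a_k\le-1/3$ for every $k$, which is impossible in $\ell^2$. So $\partial f+\partial g$ is not maximal monotone.

**Example 3.4** (Closedness is needed) Let $C$ be the space of finitely supported sequences in $\ell^2$, and let $Ax=(kx_k)_k-e_1$. The set $\{v\in C:\langle Av,v\rangle\ge0\}$ is dense, since for each $v\in C$ it contains $v+(|v_1|/k)^{1/2}e_k$ for all large $k$. Yet $0$ does not solve (1.2).

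For the sum theorem, let $B$ be an unbounded skew-adjoint operator on a Hilbert space, and let $A=-B$ on $C=\operatorname{dom}B$. Then $A$ is monotone and hemicontinuous. The sum is the zero operator on a proper subspace, which is not maximal monotone.

**Example 3.5** (Theorem 3.4 needs $C_n\subset C$) On $K=\{(s,t,r)\in\mathbb R^3:s^2\le t\le1,\ |r|\le1\}$ consider the convex function

$$f(s,t,r)=\tfrac12r^2+\tfrac12\big(3s^2/t+r-2\big)_+^2,$$

where $s^2/t=0$ if $t=0$. Put $A=\nabla f$ for $t>0$, and $A(0,0,r)=(0,0,r)$. On a segment starting at $(0,0,r)$, the second term of $f$ vanishes near the starting point. Hence $A$ gives the derivative of $f$ along every segment of $K$, and so it is monotone and hemicontinuous.

The sets $C_n=\{(1/n,1/n^2)\}\times[-1,1]$ converge to $C=\{(0,0)\}\times[-1,1]$ in the Hausdorff metric. The solution on $C_n$ is $(1/n,1/n^2,-1/2)$, whereas the only solution on $C$ is the origin.

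## 4 Applications

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection.

**Problem 4.1** Let $A:C\to H$ be monotone and hemicontinuous, and let $B$ be maximal monotone with $\operatorname{dom}B\subset C$. Find the element of least norm in $Z=\{x:0\in Ax+Bx\}$.

The implicit scheme in (1.3) is the case $B=N_C$ of the following one.

**Theorem 4.1** *In the setting of Problem 4.1, let $\alpha_n,\beta_n>0$. For each $n$, the equation*

$$y_n=(I+\beta_nB)^{-1}\big[(1-\alpha_n)y_n-\beta_nAy_n\big] \tag{4.1}$$

*has exactly one solution. If $Z\ne\emptyset$ and $\alpha_n/\beta_n\to0$, then $\{y_n\}$ converges in norm to the element of least norm in $Z$.*

*Proof* Put $\gamma_n=\alpha_n/\beta_n$. Equation (4.1) says that $-\gamma_ny_n\in(A+B)y_n$. By Theorem 3.3, $A+B$ is maximal monotone. Hence this inclusion has a unique solution, and $Z$ is closed and convex.

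The rest is the usual argument (see [5, 6]). Let $p=P_Z0$. Monotonicity gives $\langle y_n,y_n-p\rangle\le0$, so $\|y_n\|\le\|p\|$ and $\gamma_ny_n\to0$. By maximality, every weak cluster point of $\{y_n\}$ lies in $Z$. Its norm is at most $\|p\|$, so it equals $p$. Thus $y_n\rightharpoonup p$, and the bound $\|y_n\|\le\|p\|$ gives $y_n\to p$. □

For $B=N_C$, Theorem 3.2 also yields an explicit method. Like the extragradient method, it evaluates $A$ at an auxiliary point, but here these points are fixed in advance.

Let $\{d_i\}_{i\ge0}$ be dense in $C$. Put $v_n=d_{i(n)}$, where $2^{i(n)}$ is the largest power of $2$ dividing $n$. Starting from any $x_1\in C$, define

$$x_{n+1}=P_C\big[(1-\alpha_n)x_n-\beta_nAv_n\big],\qquad
\beta_n=\frac{\langle Av_n,(1-\alpha_n)x_n-v_n\rangle_+}{\|Av_n\|^2}, \tag{4.2}$$

with $\beta_n=0$ if $Av_n=0$.

**Theorem 4.2** *Let $C$ be separable, and let $A:C\to H$ be monotone and hemicontinuous with $\mathrm{VI}(C,A)\ne\emptyset$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence (4.2) converges in norm to the minimum-norm solution of (1.2).*

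*Proof* Put $H_i=\{x\in H:\langle Ad_i,x-d_i\rangle\le0\}$. By Theorem 3.2,

$$\mathrm{VI}(C,A)=C\cap\bigcap_{i\ge0}H_i. \tag{4.3}$$

Write $z_n=(1-\alpha_n)x_n$ and $w_n=z_n-\beta_nAv_n$. Then $w_n=P_{H_{i(n)}}z_n$ and $x_{n+1}=P_Cw_n$. So (4.2) is an iteration of Halpern type [23, 24] for the sets in (4.3). We include the convergence argument.

Let $p$ be the minimum-norm solution. Since

$$\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\|p\|,$$

there is $R$ with $\|z_n\|\le\|x_n\|\le R$ for all $n$. Put

$$s_n=\|x_n-p\|^2,\qquad\sigma_n=2\langle p,p-z_n\rangle,\qquad\delta_n=\|w_n-z_n\|^2+\|x_{n+1}-w_n\|^2.$$

Firm nonexpansiveness of the projections gives

$$s_{n+1}\le\|z_n-p\|^2-\delta_n\le(1-\alpha_n)s_n+\alpha_n\sigma_n-\delta_n. \tag{4.4}$$

Fix $\varepsilon>0$. There is $m\ge1$ with the following property: if $\|z\|\le R$ and $z$ is within $1/m$ of each of $C,H_0,\dots,H_m$, then $2\langle p,p-z\rangle\le\varepsilon$. Otherwise weak compactness and (4.3) would give a solution $z$ with $\langle p,p-z\rangle>0$, contrary to the choice of $p$.

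Let $q=2^{m+1}$ and $I_n=\{n,\dots,n+q-1\}$. On $I_n$, the index $i(k)$ takes each of the values $0,\dots,m$. Moreover,

$$\operatorname{dist}(z_k,C)\le\alpha_kR,\qquad
\operatorname{dist}(z_k,H_{i(k)})\le\sqrt{\delta_k},\qquad
\|z_{k+1}-z_k\|\le2\sqrt{\delta_k}+\alpha_{k+1}R.$$

Hence there is $\tau>0$ such that, for all large $n$, the bound $\max_{k\in I_n}\delta_k\le\tau$ implies $\sigma_k\le\varepsilon$ for all $k\in I_n$. In that case (4.4) gives

$$s_{n+q}-\varepsilon\le(s_n-\varepsilon)\prod_{k\in I_n}(1-\alpha_k). \tag{4.5}$$

If instead $\delta_k>\tau$ for some $k\in I_n$, then (4.4) gives $s_{n+q}\le s_n-\tau+o(1)$. The product in (4.5) tends to $1$ and $\{s_n\}$ is bounded, so (4.5) again holds for large $n$.

Iterating (4.5) and using $\sum_n\alpha_n=\infty$, we obtain $\limsup_ns_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$. □

**Problem 4.2** Minimize a convex function $f:C\to\mathbb R$ that is Gâteaux differentiable relative to $C$. This means that for each $x\in C$ there is $Ax\in H$ with $f'(x;y-x)=\langle Ax,y-x\rangle$ for all $y\in C$.

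Such a function can be discontinuous. An example is $\frac14\sum_k(2kx_k-1)_+^2$ on $\Delta$, whose derivative is the operator of Example 3.1. Nevertheless, there is no Lavrentiev gap between $C$ and its dense subsets.

**Theorem 4.3** *Let $f$ be as in Problem 4.2, and let $D$ be dense in $C$. For every $u\in C$ there are $u_k\in D$ with $u_k\to u$ and $f(u_k)\to f(u)$. In particular, $\inf_Df=\inf_Cf$.*

*Proof* On each segment, $f$ is a differentiable convex function of one variable. Its derivative is therefore nondecreasing and continuous, so $A$ is monotone and hemicontinuous. Theorem 3.1, with $z=u$, gives $u_k\in D$ such that $\|u_k-u\|<1/k$ and $\langle Au_k,u_k-u\rangle<1/k$. By convexity,

$$\langle Au,u_k-u\rangle\le f(u_k)-f(u)\le\langle Au_k,u_k-u\rangle<1/k.$$

The conclusion follows. □

Lower semicontinuity alone is not enough here. The function $\sum_kkx_k$ on $\Delta$ has minimum $0$ and equals $1$ on $\Delta_0$. See Benoist and Daniilidis [25] for the general question of when a convex function is determined by its values on a dense set.

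Our last application concerns pseudocontractions, that is, mappings $T$ for which $I-T$ is monotone.

**Theorem 4.4** *Let $C$ be separable, and let $T:C\to C$ be a hemicontinuous pseudocontraction with a fixed point. Let $\{\alpha_n\}$ be as in Theorem 4.2. Then the sequence (4.2) with $A=I-T$ converges in norm to the minimum-norm fixed point of $T$.*

*Proof* Every fixed point solves (1.2). Conversely, taking $y=Tu$ in (1.2) gives $u=Tu$. Now apply Theorem 4.2. □

**Remark 4.1** Theorem 4.1 extends Theorem 3.1 of [5] from normal cones to all maximal monotone operators with domain in $C$. For separable $C$, the modified recursion (4.2) reaches the conclusion of Theorem 3.2 of [5] without assuming that any sequence of operator values is bounded. Theorem 4.4 needs neither the boundedness of $C$ nor the Lipschitz continuity of $T$, which are used in Theorems 4.3 and 4.4 of [5], respectively. All our convergence results are qualitative, and no rate is claimed.
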